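# Learning Fair Division of Goods and Chores from Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner must assign $T$ arriving items to $n$ agents so that the final allocation is nearly envy-free and nearly Pareto efficient. Preferences are unknown, and only the recipient of an item gives noisy feedback. For goods, one can repeatedly solve a market with optimistic values, because Nash social welfare is concave. For chores this argument fails, since an average of equilibria can be far from efficient. We show that the minimax regret is nevertheless $\tilde\Theta(\sqrt{nmT})$ for additive agents and $m$ item types, each of which may be a good or a chore. When the costs of chores are observed on arrival, we obtain $\tilde O(n\sqrt T)$ regret for an arbitrary unknown distribution. Additivity matters: two submodular agents already force $\Omega(T^{2/3})$ regret.

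## 1 Introduction

A competitive equilibrium with equal incomes divides items in a way that is envy-free and Pareto efficient. For goods, it maximizes Nash social welfare and solves the Eisenberg–Gale (EG) convex program. Gao et al. (2021) approach this solution online by running dual averaging (DA) on the dual program.

Yamada et al. (2024) extend the method to unknown values. They feed upper confidence bounds (UCBs) to the dual program and solve it again as data accumulate. The successive solutions can be combined because the region $\{u:\prod_i u_i\ge a\}$ is convex. This gives $\tilde O(\mathrm{poly}(n,m)\sqrt T)$ regret in Nash social welfare.

We ask whether fair and efficient division can be learned at this rate when items may be *chores*. Equilibria still exist, but there can be many (Bogomolnaia et al., 2017). With four or more agents, no rule for dividing chores is envy-free, efficient and continuous in the costs (Bogomolnaia et al., 2019). A small revision of the estimates can therefore move the allocation a long way, and past assignments cannot be undone.

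**Example 1 (Duty roster).** A team shares maintenance jobs and desirable projects. A member's burden from a job is learned by assigning it. Fairness and efficiency are judged on the whole year's assignments.

**Example 2 (Averaging equilibria).** Two types of chores are equally frequent. Up to scale, agent 1 has costs $(1,3)$ and agent 2 has costs $(3,1)$. Per pair of chores, the equilibrium cost vectors are $(2/3,2)$, $(1,1)$ and $(2,2/3)$. A planner who spends half the time at each outer equilibrium is fair and efficient in every round. Yet the outcome $(4/3,4/3)$ is dominated by $(1,1)$, so the loss is linear in $T$.

Committing to one equilibrium after an exploration phase avoids this loss, but gives only the rate $T^{2/3}$. We know of no better earlier guarantee for chores with an unknown arrival distribution, even when costs are observed. We prove three results.

1. Our algorithm Anchored-UCB has $\tilde O(\sqrt{nmT})$ regret for any mixture of goods and chores. A lower bound matches it up to logarithmic factors when $m\ge n$ and $T\ge n^3m$.
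2. When chore costs are observed on arrival, Anchored-DA has $\tilde O(n\sqrt T)$ regret, with no restriction on the number of types.
3. With two submodular agents, every algorithm has $\Omega(T^{2/3})$ regret.

We keep the two ingredients of Yamada et al.: optimistic values in the dual program, and the inequality of arithmetic and geometric means to combine rounds. For chores that inequality points the wrong way. Its error, however, is only quadratic in the movement of the dual multipliers. We limit this movement by a penalty whose effect on envy is also quadratic.

We now turn to other related work. Benadè et al. (2024) combine fairness and efficiency for goods drawn from a known distribution, and Halpern et al. (2025) minimize envy alone. Procaccia et al. (2024) and Schiffer and Zhang (2025) maximize utilitarian welfare under bandit feedback, subject to fairness in each round. Guo et al. (2022) learn equilibria of exchange economies and add up losses measured within each round. By Example 2, such losses do not control the efficiency of the final allocation.

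Several of our tools have precedents. The nonconvex dual for chores and its treatment by linear programs follow Chaudhury et al. (2024) and Boodaghians et al. (2022). Our penalties adapt the variational principle of Ekeland (1974) and the recursive regularization of Allen-Zhu (2018). Garivier et al. (2016) use opposite confidence bounds for the two sides of a max–min problem, as we do.

## 2 Problem setup

There are $n\ge2$ agents, $m$ item types and $T\ge2$ rounds. Agent $i$ has an unknown cost $c_{ij}$ for type $j$. Fix a known constant $l\in(0,1]$. Each type is known to be either a *chore*, with $c_{ij}\in[l,1]$ for all $i$, or a *good*, with $c_{ij}\in[-1,-l]$ for all $i$.

In round $t$, a type $j(t)$ is drawn independently from an unknown distribution $s$. The planner sees the type, chooses a recipient $i(t)$, and observes $c_{i(t),j(t)}$ plus conditionally $\sigma$-sub-Gaussian noise.

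Let $D_{ii'}=\sum_{t:i(t)=i'}c_{i,j(t)}$ be the cost to $i$ of the final bundle of $i'$. Define
$$
\mathrm{Envy}(T)=\max_{i,i'}(D_{ii}-D_{ii'}),\qquad
\mathrm{Waste}(T)=\max_{D'}\sum_i(D_{ii}-D'_i).
$$
Here $D'$ ranges over the cost vectors of fractional reallocations of the $T$ items with $D'_i\le D_{ii}$ for all $i$. We set
$$
\mathrm{Regret}(T)=\mathrm{Envy}(T)+\mathrm{Waste}(T).
$$
Regret is zero exactly when the final allocation is envy-free and fractionally Pareto efficient.

The letter $C$ denotes constants that depend only on $l$ and $\sigma$ and may change between lines. The notation $\tilde O$ also hides powers of $\log(nmT)$. Products, quotients and inequalities of vectors are coordinatewise. We write $a^+=\max(a,0)$ and use the normalized norm $\|y\|^2=\frac1n\sum_i y_i^2$. Inner products are not normalized.

## 3 Market Duality for Our Setting

A fractional allocation $x\ge0$ satisfies $\sum_i x_{ij}=1$ for each $j$. For a vector of multipliers $\beta\ge 0$, let
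$$
d_i(x)=\sum_j s_jc_{ij}x_{ij},\qquad
g(\beta)=\min_x\langle\beta,d(x)\rangle=\sum_j s_j\min_i\beta_ic_{ij}.
$$
The function $g$ is concave and positively homogeneous. Define
$$
\mathcal B=\Big\{\beta>0:\ \prod_i\beta_i=1,\ \ l\max_i\beta_i\le\min_i\beta_i\Big\},\qquad
H=\max_{\mathcal B}g,\qquad
A(\gamma,\beta)=\frac1n\sum_i\frac{\gamma_i}{\beta_i}.
$$
Coordinates of points of $\mathcal B$ lie in $[l,1/l]$. Hence $\|\gamma-\beta\|\le1/l$ and $A(\gamma,\beta)\le l^{-2}$ on $\mathcal B$. For goods, maximizing $g$ over $\mathcal B$ is a form of the dual EG program.

**Lemma 1.** For $\beta,\gamma\in\mathcal B$,
$$
1+\tfrac{l^2}{2}\|\gamma-\beta\|^2\le A(\gamma,\beta)\le1+\tfrac1{2l^2}\|\gamma-\beta\|^2 .
$$

For $y>0$, the *balancing program* $\mathrm{Bal}(y)$ minimizes $\tau\in\mathbb R$ over fractional allocations $x$, subject to $d(x)\le\tau y$.

**Lemma 2.** The value of $\mathrm{Bal}(y)$ is $\max_{\gamma\in\mathcal B}g(\gamma)/\langle\gamma,y\rangle$. If $\beta$ maximizes $g$ on $\mathcal B$, then $\mathrm{Bal}(1/(n\beta))$ has value $H$.

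We call a maximizer of this ratio a *multiplier* of $\mathrm{Bal}(y)$.

**Lemma 3.** If $\beta\in\mathcal B$ and $d(x)\le(g(\beta)+e)/(n\beta)$, then $\sum_j s_jc_{ij}(x_{ij}-x_{i'j})\le e/l$ for all $i,i'$.

Envy adds up over rounds, so each round may use its own $\beta$. Efficiency needs one vector for all rounds. For every $\gamma\in\mathcal B$, the savings $D_{ii}-D'_i$ are nonnegative and $\gamma_i\ge l$, so
$$
l\cdot\mathrm{Waste}(T)\le\sum_i\gamma_iD_{ii}-\sum_t\min_i\gamma_ic_{i,j(t)}. \tag{1}
$$

## 4 Proposed Method

Both algorithms work in phases. Phase $k$ consists of the rounds $2^{k-1}\le t<2^k$, for $k\le K=\lfloor\log_2T\rfloor+1$. It has an *anchor* $z_k\in\mathcal B$ and a penalty slope $\delta_k=k\delta$. We start from $z_1=(1,\dots,1)$ and break ties by a fixed rule.

### 4.1 Anchored-UCB

Set $\delta=(nm/T)^{1/4}$ and $L=\log(2nmT^2)$. For a pair $(i,j)$ observed $N$ times, let $\underline c_{ij}$ and $\bar c_{ij}$ be the sample mean minus and plus $\sigma\sqrt{2L/N}$, projected onto the known interval of type $j$. If $N=0$, use the endpoints of that interval.

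Let $\hat s$ be the empirical distribution of past types, taken to be uniform in round 1. The symbols $\underline d,\underline g$ refer to the instance $(\underline c,\hat s)$, and $\bar d,\bar g$ refer to $(\bar c,\hat s)$. All balancing programs below use the optimistic instance $(\underline c,\hat s)$.

**Algorithm 1 (round $t$ of phase $k$).**

1. *Goods mode.* If $\max_{\mathcal B}\underline g\le0$, let $\beta_t$ be a maximizer. Let $(x_t,\tau_t)$ solve $\mathrm{Bal}(1/(n\beta_t))$.
2. *Chores mode.* Otherwise, set $\rho=l^4/4$ and do the following.
   - Let $\alpha_t$ maximize $\sqrt{\bar g(\alpha)^+}-\delta_k\|\alpha-z_k\|$ over $\mathcal B$.
   - Let $(x',\tau_t)$ solve $\mathrm{Bal}(1/(n\alpha_t))$, with multiplier $\beta_t$.
   - Let $x''$ solve $\mathrm{Bal}(y)$ for $y=\dfrac{1/\beta_t-\rho/\alpha_t}{n(1-\rho)}$.
   - Set $x_t=\rho x'+(1-\rho)x''$.
3. Give the arriving item to agent $i$ with probability $(x_t)_{i,j(t)}$.
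4. Record $w_t=\sum_{i,j}\hat s_j(x_t)_{ij}(\bar c_{ij}-\underline c_{ij})$, then update the estimates.
5. At the end of the phase, set $z_{k+1}=\beta_{t_k}$, where $t_k$ is the round of the phase with the least $w_t$.

In chores mode, $x'$ tests whether $\bar g(\alpha_t)$ is accurate, but it may be too unfair to play alone. The allocation $x''$ has the opposite imbalance. Their mixture is nearly envy-free and still collects a constant fraction of the observations of $x'$.

### 4.2 Anchored-DA

Suppose instead that cost vectors $c(t)\in[l,1]^n$ are drawn independently from an arbitrary unknown distribution and are revealed before allocation. Now $g(\beta)=\mathbb E\min_i\beta_ic_i(t)$. Set $\delta=(n/T)^{1/4}$.

**Algorithm 2 (phase $k$).**

1. Let $\hat g$ be the empirical version of $g$ from earlier phases. Let $\beta$ maximize $\sqrt{\hat g(\beta)}-\delta_k\|\beta-z_k\|$ over $\mathcal B$, taking $\beta=z_1$ if $k=1$. Set $z_{k+1}=\beta$, and set $\beta_t=\beta$ throughout the phase.
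2. Restart entropic DA (exponential weights) on $\{\theta\ge0:\sum_i\theta_i=n\}$.
3. In each round, give the chore to an agent minimizing $\theta_{t,i}\beta_ic_i(t)$. Feed DA the gains $r_{t,i}=\beta_ic_i(t)\,\mathbb I[i(t)=i]$.

## 5 Analysis

We first give the lower bound, then a lemma on the anchors, and then the two upper bounds. Full proofs are in the appendices.

### 5.1 Regret lower bound

**Theorem 1 (Regret lower bound).** Let $m\ge n$ and $T\ge n^3m$. For every algorithm there is an instance of chores, with costs in $[1/4,1]$ and Bernoulli feedback, on which
$$
\mathbb E[\mathrm{Regret}(T)]\ge\sqrt{nmT}/1536 .
$$

*Proof sketch.* Each type is slightly cheaper for one hidden agent. Low envy forces bundles of almost equal size. Unless the hidden agents are found, exchanges then save a substantial amount.

### 5.2 Convergence of the anchors

Let $\varphi=\sqrt{g^+}$ and $F_k(\gamma)=\varphi(\gamma)-\delta_k\|\gamma-z_k\|$. The next lemma supplies the single vector needed in (1).

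**Lemma 4.** Let $\beta_t\in\mathcal B$ and $e_t\ge\delta_K^2$ for $t\le T$, and put $Q=\sum_te_t^2$. For $k<K$, suppose $z_{k+1}=\beta_{t_k}$, where $t_k$ lies in phase $k$ and $e_{t_k}\le2e_t$ throughout that phase. If $H>0$, suppose also that
$$
\max_{\mathcal B}F_k-F_k(\beta_t)\le Ce_t/\sqrt H\quad\text{for every $k$ and every $t$ in phase $k$.} \tag{2}
$$
Then some $\gamma\in\mathcal B$ satisfies
$$
\sum_t\big[g(\beta_t)A(\gamma,\beta_t)-g(\gamma)\big]\le C+CKQ/\delta^2 .
$$

The case $H\le0$ is a dual form of the convexity argument of Yamada et al. The case $H>0$ is where the anchors are needed.

### 5.3 Regret upper bound of Anchored-UCB

**Theorem 2 (Regret upper bound of Anchored-UCB).** For every instance of Section 2,
$$
\mathbb E[\mathrm{Regret}(T)]=\tilde O(\sqrt{nmT}).
$$

*Proof sketch.* Each round is an equilibrium up to an error $e_t$, which is the statistical error plus $\delta_K^2$. The multipliers satisfy (2) with the same $e_t$. The squared errors sum to $\tilde O(nm+T\delta^4)$, so Lemmas 3 and 4 give regret $\tilde O(nm/\delta^2+T\delta^2)$.

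### 5.4 Regret upper bound of Anchored-DA

**Theorem 3 (Regret upper bound of Anchored-DA).** For every distribution on $[l,1]^n$,
$$
\mathbb E[\mathrm{Regret}(T)]=\tilde O(n\sqrt T).
$$

### 5.5 Discussion on the rate of regret

Theorem 2 needs no lower bound on the type probabilities and no uniqueness of equilibrium. Yamada et al. express the hope that many bandit problems with latent multipliers admit $\sqrt T$ regret. Theorem 2 adds a nonconvex problem to that class. The next result shows a limit.

Suppose a batch of goods must be split in each round. Utilities add across rounds, but need not be additive within a batch. Each agent observes the value of her own share plus independent standard Gaussian noise. Define envy and waste as before, with costs equal to negative values and with lotteries as fractional reallocations.

**Theorem 4 (Submodular agents).** With two monotone submodular agents and the same four goods in every batch, every algorithm has worst-case expected regret $\Omega(T^{2/3})$.

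Our upper bounds are statistical. The penalized maximization over $\mathcal B$ is nonconvex, and we do not know how to perform it in time polynomial in $n$.

## 6 Conclusion

A fair and efficient division of goods and chores can be learned at the usual bandit rate, even though no continuous rule selects one. Three questions remain. Can the rate be attained in polynomial time? Can costs near zero, or disagreement about which items are chores, be allowed? Which rate holds for unit-demand agents?

## A Proofs on market duality

### A.1 Proof of Lemma 1

Let $r_i=\gamma_i/\beta_i$. Since $\sum_i\log r_i=0$, we have $A(\gamma,\beta)-1=\frac1n\sum_i(r_i-1-\log r_i)$. By Taylor's theorem, the $i$th term equals $(\gamma_i-\beta_i)^2/(2\xi_i^2)$ for some $\xi_i$ between $\beta_i$ and $\gamma_i$. Finally, $\xi_i\in[l,1/l]$. ∎

### A.2 Proof of Lemma 2

By the minimax theorem, the value is $\tau=\max\{g(\gamma):\gamma\ge0,\ \langle\gamma,y\rangle=1\}$. Take a saddle point $(x,\gamma)$. Each type of positive mass goes only to agents minimizing $\gamma_ic_{ij}$, and $d_i(x)=\tau y_i$ whenever $\gamma_i>0$.

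- If $\tau>0$, then $\gamma>0$, because a zero coordinate would give $g(\gamma)\le0$. So every agent $i$ has positive cost and holds part of some chore $j$. Hence $l\gamma_i\le\gamma_ic_{ij}\le\gamma_{i'}c_{i'j}\le\gamma_{i'}$ for all $i'$.
- If $\tau<0$, every agent $i$ holds part of some good $j$. Hence $\gamma_i\ge\gamma_i|c_{ij}|\ge\gamma_{i'}|c_{i'j}|\ge l\gamma_{i'}$ for all $i'$.

In both cases a positive multiple of $\gamma$ lies in $\mathcal B$, which proves the formula. The argument does not use $\sum_js_j=1$. If $\tau=0$, add a good of mass $\mu>0$, which makes the value negative, and let $\mu\to0$. Both sides of the formula are continuous in $\mu$.

Now let $\beta$ maximize $g$ on $\mathcal B$, and let $G$ denote the geometric mean. The cone generated by $\mathcal B$ is convex, and $g\le HG$ on it. For $\gamma\in\mathcal B$ and $\lambda\downarrow0$, concavity gives
$$
(1-\lambda)H+\lambda g(\gamma)\le HG(\beta+\lambda(\gamma-\beta))=H+\lambda H(A(\gamma,\beta)-1)+o(\lambda).
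$$
Thus $g(\gamma)\le HA(\gamma,\beta)$, with equality at $\gamma=\beta$. Since $\langle\gamma,1/(n\beta)\rangle=A(\gamma,\beta)$, the value is $H$. ∎

### A.3 Proof of Lemma 3

Set $p_j=\min_i\beta_ic_{ij}$ and $P_i=\sum_js_jp_jx_{ij}$. Then $\sum_iP_i=g(\beta)$, and $P_i\le\beta_id_i(x)\le(g(\beta)+e)/n$ for every $i$. Subtracting the bounds for the other $n-1$ agents gives $P_{i'}\ge(g(\beta)+e)/n-e$. Therefore
$$
\beta_i\sum_js_jc_{ij}x_{i'j}\ge P_{i'}\ge\beta_id_i(x)-e .
$$
Divide by $\beta_i\ge l$. ∎

## B Proof of Lemma 4

Let $\gamma^*$ maximize $g$ on $\mathcal B$. If $H\le0$, then $A\ge1$ gives $g(\beta_t)A(\gamma^*,\beta_t)\le g(\beta_t)\le g(\gamma^*)$, so $\gamma=\gamma^*$ works.

Assume $H>0$, and write $\varepsilon_k=e_{t_k}$. Phase $k<K$ has $2^{k-1}$ rounds, so $\varepsilon_k\le C\sqrt{Q/2^k}$. Since $T<2^K$ and $Q\ge T\delta^4$,
$$
T\delta_K^2\le T\varepsilon_{K-1}\le C\sqrt{TQ}\le CQ/\delta^2. \tag{3}
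$$
Apply (2) at $t_k$ and use the triangle inequality. For $k<K$ and all $\gamma\in\mathcal B$,
$$
\varphi(\gamma)\le\varphi(z_{k+1})+\delta_k\|\gamma-z_{k+1}\|+C\varepsilon_k/\sqrt H. \tag{4}
$$
For $t$ in phase $k+1$, comparing $\beta_t$ with $z_{k+1}$ in (2) gives
$$
\varphi(\beta_t)\ge\varphi(z_{k+1})+\delta_{k+1}\|\beta_t-z_{k+1}\|-Ce_t/\sqrt H .
$$
Since $\delta_{k+1}-\delta_k=\delta$, these two inequalities yield
$$
\delta\sqrt H\,\|\beta_t-z_{k+1}\|\le C(e_t+\varepsilon_k).
$$
Taking $t=t_{k+1}$ bounds the distance between consecutive anchors. Hence, for $t$ in phase $k\ge2$,
$$
\delta\sqrt H\,\|\beta_t-z_K\|\le C\Big(e_t+\sum_{r=k-1}^{K-1}\varepsilon_r\Big)\le C\big(e_t+\sqrt{Q/2^k}\big).
$$
Squaring and summing gives
$$
\sum_{t\ge2}H\|\beta_t-z_K\|^2\le CKQ/\delta^2. \tag{5}
$$

*Case $g(z_K)>0$.* Take $\gamma=z_K$. Lemma 1 gives
$$
g(\beta_t)A(z_K,\beta_t)\le\varphi(\beta_t)^2+CH\|\beta_t-z_K\|^2 .
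$$
Since $\varphi\le\sqrt H$, inequality (4) with $k=K-1$ gives
$$
\varphi(\beta_t)^2-g(z_K)\le2\delta_K\sqrt H\|\beta_t-z_K\|+C\varepsilon_{K-1}
\le\delta_K^2+H\|\beta_t-z_K\|^2+C\varepsilon_{K-1}.
$$
Sum over $t$ and apply (3) and (5). Round 1 contributes at most $C$.

*Case $g(z_K)\le0$.* Inequality (4) at $\gamma^*$ gives $\sqrt H\le C\delta_K+C\varepsilon_{K-1}/\sqrt H$, so $H\le C\varepsilon_{K-1}$. With $\gamma=\gamma^*$, every summand is at most $H/l^2$. Now apply (3). ∎

## C Proofs on Anchored-UCB

Let $\eta_t=2\sqrt{(m+L)/t}$ and $e_t=w_t+\eta_t+\delta_K^2$. Let $\mathcal G$ be the event that $\underline c\le c\le\bar c$ and $\|\hat s-s\|_1\le\eta_t$ in every round, where $\|\cdot\|_1$ is the usual $\ell_1$ norm.

For each pair and each sample count, the confidence interval fails with probability at most $2e^{-L}$. For $t\ge2$, Hoeffding's inequality over all subsets of types gives
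$$
\Pr(\|\hat s-s\|_1>\eta_t)\le2^me^{-(t-1)\eta_t^2/2}\le e^{-L}.
$$
Also $\eta_1\ge2$. Hence $\Pr(\mathcal G^c)\le2/T$.

On $\mathcal G$, in every round and for every $\gamma\in\mathcal B$,
$$
\underline g(\gamma)-Ce_t\le g(\gamma)\le\bar g(\gamma)+Ce_t,\qquad
\langle\gamma,d(x_t)\rangle\le\langle\gamma,\underline d(x_t)\rangle+Ce_t. \tag{6}
$$

### C.1 Lemmas on a single round

**Lemma 5.** In both modes,
$$
\underline d(x_t)\le\frac{\tau_t+Ce_t}{n\beta_t},\qquad\tau_t\le\underline g(\beta_t). \tag{7}
$$
In goods mode, $\tau_t\le0$. In chores mode,
$$
\tau_t>0,\qquad\bar g(\alpha_t)\le\tau_t+Ce_t,\qquad\tau_t\|\beta_t-\alpha_t\|^2\le Ce_t. \tag{8}
$$

*Proof.* In goods mode, Lemma 2 gives $\tau_t=\underline g(\beta_t)\le0$, and (7) follows.

Consider chores mode and drop the index $t$. By Lemma 2, $\tau=\underline g(\beta)/A(\beta,\alpha)>0$, so $\tau\le\underline g(\beta)$. Since $\beta_i/\alpha_i\le l^{-2}$, we have $y\ge3/(4n\beta)$. Thus $\mathrm{Bal}(y)$ is well defined, and $\langle\gamma,y\rangle\ge3/4$ on $\mathcal B$.

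Because $x\ge\rho x'$,
$$
\bar g(\alpha)\le\langle\alpha,\bar d(x')\rangle\le\langle\alpha,\underline d(x')\rangle+\frac w{\rho l}\le\tau+\frac{w}{\rho l}=:S .
$$
This is the second claim of (8).

Fix $\gamma\in\mathcal B$ and put $r=\|\gamma-\alpha\|$. The choice of $\alpha$ and the triangle inequality give
$$
\sqrt{\underline g(\gamma)^+}\le\sqrt{\bar g(\gamma)^+}\le\sqrt S+\delta_kr .
$$
Square this, and use $2\delta_k\sqrt S\,r\le\frac{l^2}8Sr^2+8\delta_k^2/l^2$ and $r\le1/l$. We obtain
$$
\underline g(\gamma)\le\tau\big(1+\tfrac{l^2}8r^2\big)+Ce. \tag{9}
$$
Lemma 1 gives $\underline g(\beta)\ge\tau(1+\frac{l^2}2\|\beta-\alpha\|^2)$. Comparing this with (9) at $\gamma=\beta$ proves the last claim of (8).

Next, use Lemma 1 and $\|\gamma-\beta\|^2\ge\frac12r^2-\|\beta-\alpha\|^2$:
$$
(1-\rho)(\langle\gamma,y\rangle-1)=(A(\gamma,\beta)-1)-\rho(A(\gamma,\alpha)-1)
\ge\tfrac{l^2}8r^2-\tfrac{l^2}2\|\beta-\alpha\|^2 .
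$$
Since $3/4\le1-\rho\le1$, we get $\langle\gamma,y\rangle\ge1+\frac{l^2}8r^2-\|\beta-\alpha\|^2$. With (8) and (9), this gives
$$
\underline g(\gamma)\le\tau\langle\gamma,y\rangle+Ce\quad\text{for all }\gamma\in\mathcal B.
$$
By Lemma 2, $\mathrm{Bal}(y)$ has value at most $\tau+Ce$. Therefore
$$
\underline d(x)\le(\tau+Ce)\Big(\frac\rho{n\alpha}+(1-\rho)y\Big)=\frac{\tau+Ce}{n\beta}. \qquad ∎
$$

**Lemma 6.** On $\mathcal G$, if $H>0$, then (2) holds.

*Proof.* Let $C_0$ be a sufficiently large constant. If $H\le C_0e_t$, the left side of (2) is at most $\sqrt H+\delta_K/l\le C\sqrt{e_t}\le Ce_t/\sqrt H$.

Suppose $H>C_0e_t$, and let $\gamma^*$ maximize $g$. By (6) and (7),
$$
H\le\langle\gamma^*,d(x_t)\rangle\le\tau_t^+/l^2+Ce_t .
$$
For large $C_0$ this gives $\tau_t\ge l^2H/2$, so the round is in chores mode. It also gives $g(\beta_t)\ge\tau_t-Ce_t\ge l^2H/4$.

Let $\gamma$ maximize $F_k$. Then $\varphi(\gamma)\ge F_k(\gamma^*)\ge\sqrt H-\delta_K/l\ge\sqrt H/2$.

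For $a,b\ge0$ not both zero, $\sqrt a-\sqrt b\le(a-b)^+/\max(\sqrt a,\sqrt b)$. Writing $\bar\varphi=\sqrt{\bar g^+}$, we deduce from (6) and (8) that each of
$$
\varphi(\gamma)-\bar\varphi(\gamma),\qquad\bar\varphi(\alpha_t)-\varphi(\beta_t),\qquad\delta_k\|\alpha_t-\beta_t\|
$$
is at most $Ce_t/\sqrt H$. By the choice of $\alpha_t$,
$$
F_k(\gamma)\le\bar\varphi(\alpha_t)-\delta_k\|\alpha_t-z_k\|+\frac{Ce_t}{\sqrt H}\le F_k(\beta_t)+\frac{Ce_t}{\sqrt H}. \qquad ∎
$$

### C.2 Proof of Theorem 2

**Sampling errors.** Let $N_j$ count the arrivals of type $j$, and let
$$
M_{ii'}=D_{ii'}-\sum_t\sum_js_jc_{ij}(x_t)_{i'j}.
$$
Each $M_{ii'}$ is a martingale sum. Each round has one recipient, so $\sum_{i,i'}\mathbb EM_{ii'}^2\le nT$ and $\sum_i\mathbb EM_{ii}^2\le T$. By Cauchy–Schwarz,
$$
\mathbb E\max_{i,i'}|M_{ii'}|\le\sqrt{nT},\qquad
\mathbb E\sum_i|M_{ii}|\le\sqrt{nT},\qquad
\mathbb E\sum_j|N_j-Ts_j|\le\sqrt{mT}. \tag{10}
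$$

**Envy.** On $\mathcal G$, apply Lemma 3 to the optimistic instance, using (7):
$$
\sum_js_jc_{ij}\big((x_t)_{ij}-(x_t)_{i'j}\big)\le\sum_j\hat s_j\underline c_{ij}\big((x_t)_{ij}-(x_t)_{i'j}\big)+w_t+\eta_t\le Ce_t .
$$
Thus $\mathrm{Envy}(T)\le C\sum_te_t+2\max_{i,i'}|M_{ii'}|$. Moreover, $\sum_te_t\le\sqrt{TQ}\le Q/\delta^2$.

**Waste.** On $\mathcal G$, (6) and (7) give, for all $\gamma\in\mathcal B$,
$$
\langle\gamma,d(x_t)\rangle\le g(\beta_t)A(\gamma,\beta_t)+Ce_t .
$$
Within a phase, $\eta_t$ varies by a factor of at most $\sqrt2$, so $e_{t_k}\le2e_t$. By Lemma 6, Lemma 4 applies. Using its vector $\gamma$ in (1),
$$
\mathrm{Waste}(T)\le C\Big(1+KQ/\delta^2+\sum_i|M_{ii}|+\sum_j|N_j-Ts_j|\Big).
$$

**The size of $Q$.** Let $W_t\le1$ be the confidence width of the pair played in round $t$. On $\mathcal G$, Jensen's inequality gives $w_t^2\le2\,\mathbb E[W_t^2\mid\text{past}]+2\eta_t^2$.

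A pair observed $N\ge1$ times has squared width at most $8\sigma^2L/N$, so $\sum_tW_t^2\le CnmL^2$ always. Also $\sum_t\eta_t^2\le CmL^2$ and $T\delta_K^4=K^4nm$. Hence $\mathbb E[Q\,\mathbb I_{\mathcal G}]=\tilde O(nm)$.

Regret is always $O(T)$, so $\mathcal G^c$ contributes $O(1)$. The theorem follows from (10) and $\delta^2=\sqrt{nm/T}$. ∎

## D Proof of Theorem 3

Let $T_k$ be the length of phase $k$. The map $\gamma\mapsto\min_i\gamma_ic_i$ is 1-Lipschitz in the supremum norm. Apply Hoeffding's inequality on a $1/T$-net of $\mathcal B$ of size $(CT)^n$. With probability at least $1-1/T$,
$$
\sup_{\gamma\in\mathcal B}\Big|\sum_{t\in I}\min_i\gamma_ic_i(t)-|I|\,g(\gamma)\Big|\le C\sqrt{n|I|\log T} \tag{11}
$$
for every $I$ that is a phase or a union of initial phases. Assume this event.

For $t$ in phase $k$, set $e_t=\sqrt{n\log T/2^k}+\delta_K^2$. Then $Q=\tilde O(n)$. Both $g$ and $\hat g$ lie in $[l^2,1]$ on $\mathcal B$, so $|\sqrt{\hat g}-\sqrt g|\le Ce_t$. The phase's vector $\beta$ therefore maximizes $F_k$ up to $Ce_t$, which gives (2). In phase 1 this is trivial.

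By the triangle inequality and Lemma 1, for all $\gamma\in\mathcal B$,
$$
g(\gamma)\le g(\beta)+C\delta_K\|\gamma-\beta\|+Ce_t\le(g(\beta)+Ce_t)A(\gamma,\beta).
$$
The outer inequality extends to the cone over $\mathcal B$ by homogeneity. It then extends to all $\gamma\ge0$, because capping the coordinates at $\min_i\gamma_i/l$ leaves $g$ unchanged and does not increase $A$. Since $A(\theta_t\beta,\beta)=1$, we get $g(\theta_t\beta)\le g(\beta)+Ce_t$.

For gains in $[0,1/l]^n$, exponential weights tuned to the phase length guarantees
$$
n\max_i\sum_tr_{t,i}\le\sum_t\langle\theta_t,r_t\rangle+Cn\sqrt{T_k\log n}
$$
(Freund and Schapire, 1997). Here $\langle\theta_t,r_t\rangle=\min_i\theta_{t,i}\beta_ic_i(t)$ lies in $[0,1/l]$ and has conditional mean $g(\theta_t\beta)$.

Let $D^{(k)}$ be the vector of costs incurred in phase $k$. By Azuma's inequality, outside a further event of probability $1/T$, every phase satisfies
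$$
D^{(k)}\le\frac{T_kg(\beta)+E_k}{n\beta},\qquad E_k=C\sum_{t\text{ in phase }k}e_t+\tilde O(n\sqrt T).
$$
Apply Lemma 3 to the empirical instance of the phase, using (11). The envy created in the phase is at most $CE_k$. Moreover, for every $\gamma\in\mathcal B$,
$$
\langle\gamma,D^{(k)}\rangle\le T_kg(\beta)A(\gamma,\beta)+CE_k .
$$
Sum over phases and apply (1), (11) and Lemma 4. The regret is at most $C(1+\sum_kE_k+KQ/\delta^2)=\tilde O(n\sqrt T)$. The failure events contribute $O(1)$ in expectation. ∎

## E Proofs of the lower bounds

### E.1 Proof of Theorem 1

Let types be uniform and set $\epsilon=\sqrt{nm/T}/96$. Independently for each type, choose a uniformly random *specialist*. The type costs $1/2-\epsilon$ to its specialist and $1/2$ to everyone else.

Let $n_i$ be the number of chores given to $i$, and let $Y_i$ be the number whose specialist is $i$. Let $Z$ be the number given to their specialists. We claim that
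$$
\mathrm{Regret}(T)\ge\epsilon\Big(\sum_i\min(T/n,Y_i)-3n\epsilon T-Z\Big). \tag{12}
$$
This is clear if $\mathrm{Envy}(T)\ge\epsilon T$. Otherwise, the agent with the most chores has cost at least $(1/2-\epsilon)T/n$, and the bundle of $i$ would cost her at most $n_i/2$. Hence $n_i\ge T/n-3\epsilon T$ for all $i$.

Reallocate so that each $i$ receives $\min(n_i,Y_i)$ chores of her specialty, and fill her bundle back to size $n_i$. Nobody loses, and the total saving is at least $\epsilon(\sum_i\min(n_i,Y_i)-Z)$. This proves (12).

Given the arrivals, $Y_i$ has mean $T/n$ and variance $\frac{n-1}{n^2}\sum_jN_j^2$. Since $\mathbb E\sum_jN_j^2\le T^2/m+T$,
$$
\mathbb E\sum_i\min(T/n,Y_i)=T-\tfrac12\sum_i\mathbb E|Y_i-T/n|\ge T-\tfrac12\sqrt{(n-1)(T^2/m+T)} .
$$
This is at least $5T/8$ for $n=2$ and at least $T/2$ for $n\ge3$. In both cases it is at least $T/n+T/8$.

We bound $Z$ by the argument of Auer et al. (2002). Fix a type $j$, the arrivals and the other specialists. Let $\mathbb E_i$ refer to specialist $i$ for type $j$, and $\mathbb E_0$ to no specialist for it. Let $N_{ij}$ count the assignments of $j$ to $i$.

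The Bernoulli divergence satisfies $\mathrm{kl}(1/2,1/2-\epsilon)\le4\epsilon^2$. The chain rule and Pinsker's inequality therefore give
$$
\mathbb E_iN_{ij}\le\mathbb E_0N_{ij}+\epsilon N_j\sqrt{2\,\mathbb E_0N_{ij}} .
$$
The average over $i$ is at most $N_j/n+\epsilon N_j\sqrt{2N_j/n}$. Using $\mathbb EN_j^{3/2}\le(2T^2/m^2)^{3/4}$ and summing over $j$,
$$
\mathbb EZ\le T/n+3\epsilon T\sqrt{T/(nm)}=T/n+T/32 .
$$
Finally, $T\ge n^3m$ gives $3n\epsilon\le1/32$. By (12), $\mathbb E[\mathrm{Regret}(T)]\ge\epsilon T/16$. ∎

### E.2 Proof of Theorem 4

Let $T\ge8$ and $\epsilon=T^{-1/3}$. The goods are $1,2,3,4$. Both agents value the empty set at 0, a single good at 3, and three or four goods at 5. Pairs have the following values.

| | $12$ | $34$ | $13$ | $24$ | $14$ or $23$ |
|---|---|---|---|---|---|
| Agent 1 | $5$ | $5-\epsilon_1$ | $4+\epsilon_1$ | $4$ | $4$ |
| Agent 2 | $4+\epsilon_2$ | $4$ | $5$ | $5-\epsilon_2$ | $4$ |

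Instance I has $(\epsilon_1,\epsilon_2)=(2\epsilon,\epsilon)$, and instance II has $(\epsilon,2\epsilon)$. Successive marginal values lie in $\{3\}$, $[1,2]$, $[0,1]$ and $\{0\}$, so the valuations are monotone and submodular.

Let $a,a',b,b'$ be the splits that give agent 1 the pairs $12,34,13,24$, respectively. Let $N_a,N_{a'},N_b,N_{b'}$ count their uses, and let $N_0$ count all other rounds. Write $R=\mathrm{Regret}(T)$.

In instance I, the utility vectors are
$$
a=(5,4),\qquad a'=(5-2\epsilon,4+\epsilon),\qquad b=(4+2\epsilon,5-\epsilon),\qquad b'=(4,5).
$$
We use three facts.

- Every other split is dominated by $a$ or $b'$ with total gain at least 1. So $N_0\le R$.
- The lottery $(1-2\epsilon)a+2\epsilon b'$ dominates $a'$ with gain $\epsilon$. So $N_{a'}\le R/\epsilon$.
- The envy of agent 2 gives $\epsilon(T-N_0-2N_{a'}-2N_{b'})-5N_0\le R$.

Together they imply $N_{b'}\ge T/2-5R/\epsilon$. Suppose $R\le\epsilon T/20$. Then $\epsilon N_{b'}\ge\epsilon T/4>R$.

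Change one round of $a$ to $b'$, and change $1/\epsilon$ rounds of $b'$ to $b$. The net change in utility is $(1,0)$. Changing one round of $a'$ to $b'$ and $(1-\epsilon)/\epsilon$ rounds of $b'$ to $b$ has the same effect. These trades may be made fractionally, so $R\ge\min(N_a+N_{a'},\epsilon N_{b'})$. It follows that $N_a+N_{a'}\le R$.

Since also $N_0\le R$, instance I always satisfies
$$
R\ge\min\{(T-N_b-N_{b'})/2,\ \epsilon T/20\}.
$$
Exchanging the agents and the goods 2 and 3 shows that instance II satisfies the same bound with $a,a'$ in place of $b,b'$.

Let $t_0=\lfloor\epsilon^{-2}/2\rfloor$. The divergence between the instances is at most $\epsilon^2$ per round. So the laws of the first $t_0$ rounds are within total variation distance $1/2$.

Let $E$ be the event that at most half of these rounds use $b$ or $b'$. On its complement, at most half use $a$ or $a'$. Since $\Pr_{\mathrm I}(E)+\Pr_{\mathrm{II}}(E^c)\ge1/2$, one of the two instances has
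$$
\mathbb E[R]\ge\tfrac14\min\{t_0/4,\ \epsilon T/20\}=\Omega(T^{2/3}). \qquad ∎
$$
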